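\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\renewcommand{\O}{{\mathcal O}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\U}{{\mathcal U}}
\newcommand{\RR}{{\mathcal R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Bb}{\overline{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title[Lipschitz learning with asymmetric weights]{Uniqueness and non-uniqueness in the continuum limit of Lipschitz learning with asymmetric weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

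\begin{abstract}
We study Lipschitz learning on geometric graphs in a ball, with weights that are asymmetric to first order in the bandwidth. The limiting equation is $\Delta_\infty u+H(x,\nabla u)=0$, where $H$ is homogeneous of degree one in the gradient. We prove that solutions are unique, in every dimension, when $H$ has small Lipschitz norm. Our main result is that no H\"older norm can take the place of the Lipschitz norm. For each $\beta<1$ and all sufficiently large dimensions, uniqueness fails for some $H$ of arbitrarily small $C^{0,\beta}$ norm. For each $\gamma<1/2$, again in large dimensions, it fails for a linear drift $H=b(x)\cdot \nabla u$ with $b$ arbitrarily small in $C^{0,\gamma}$. The examples require only finitely many labels, and in them suitably chosen relative errors in the weights, of smaller order than the bandwidth, prevent the learned functions from converging.
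\end{abstract}

\maketitle

\section{Introduction}

Graph-based semi-supervised learning predicts labels on a large data set by interpolating a few known labels over a similarity graph. When the labels are very scarce, harmonic interpolation becomes almost constant \cite{ElAlaoui}, and a standard remedy is \emph{Lipschitz learning} \cite{Kyng}. Given vertices $\X$, weights $w(x,y)\geq 0$, and labels $g$ on a subset $\O\subset\X$, one sets $u=g$ on $\O$ and solves
\begin{equation}\label{eq:graph}
\max_{y\in\X}w(x,y)(u(y)-u(x))+\min_{y\in\X}w(x,y)(u(y)-u(x))=0\quad\text{for }x\in\X\setminus\O.
\end{equation}

Calder \cite{Calder} identified the limit of \eqref{eq:graph} on geometric graphs when $\O$ is fixed and the unlabeled points fill a torus. Kernel weights lead to $\Delta_\infty u=0$, where
\[\Delta_\infty u=|\nabla u|^{-2}\,\nabla^2u[\nabla u,\nabla u],\]
and this equation does not see the data. Self-tuning weights, which contain a power $\alpha$ of an estimate of the density $f$, lead instead to
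\begin{equation}\label{eq:drift}
\Delta_\infty u+b(x)\cdot\nabla u=0
\end{equation}
with $b=2\alpha\nabla\log f$. The drift is thus the means by which unlabeled data affects the prediction. For kernel weights, a variational limit and convergence rates were obtained later in \cite{RoithBungert,BCR}.

The drift in \cite{Calder} is a gradient because the weights are symmetric. Equation \eqref{eq:graph} makes sense without symmetry, and asymmetric weights can produce any continuous drift $b$, or more generally a term $H(x,\nabla u)$ that is odd and homogeneous of degree one in $\nabla u$. One is led to such weights when the data carries a direction, or when $\nabla\log f$ is replaced by an estimated vector field, which has no reason to be a gradient. The compactness and consistency arguments of \cite{Calder} can be adapted to this setting. What remains is to decide whether the limiting equation has only one solution.

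Uniqueness is known when the equation has additional structure. Jensen \cite{Jensen} proved it for $b=0$. Gradient drifts come from a variational problem, and were treated by Juutinen \cite{Juutinen} and, for continuous gradient fields, by L\'opez-Soriano, Navarro-Climent and Rossi \cite{LNR}. First order terms that do not depend on $x$ were treated in \cite{BarlesBusca,PPS,ASS}. For a Lipschitz drift that is not a gradient, \cite{LNR} gives existence through a tug-of-war game, but not uniqueness. Examples of non-uniqueness are known for a source term that changes sign \cite{PSSW} and for Aronsson equations depending on $x$ \cite{JWY}. We are not aware of an earlier example for \eqref{eq:drift}, where constants are solutions and the strong maximum principle holds.

In this paper we determine the H\"older exponent that a small term $H$ must have for uniqueness to hold in all dimensions. The exponent is $1$. A small Lipschitz $H$ gives uniqueness, and hence convergence of Lipschitz learning. For every $\beta<1$ there are counterexamples in high dimensions with $H$ small in $C^{0,\beta}$. For every $\gamma<1/2$ there are counterexamples in high dimensions for \eqref{eq:drift} itself, with $b$ small in $C^{0,\gamma}$. In particular, the uniqueness theorem for continuous gradient fields does not extend to continuous vector fields.

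Let us describe how the counterexamples work. We build a subsolution $u$ and a supersolution $v\geq u$ that agree exactly on a fractal arc. Both have zero gradient on the arc and yet increase strictly along it, as in Whitney's example \cite{Whitney}. The subsolution is strict enough that $u-u^2$ is still a subsolution, and $u-u^2$ touches $v$ at a single point. Jensen's theorem forbids this when $H=0$, so our first approximations to $u$ and $v$ must violate the equation somewhere. We arrange that they do so only where their gradients point in slightly different directions. A H\"older function $H$ can distinguish these directions and correct both errors at once. A linear drift can do the same if it oscillates rapidly, by means of a cubic resonance in the $\infty$-Laplacian.

\section{Main results}\label{sec:main}

Let $B$ be the open unit ball in $\R^d$, $d\geq2$. The letters $C,c$ stand for positive constants that need not be the same at each occurrence. A \emph{Hamiltonian} is a continuous function $H:\Bb\times\R^d\to\R$ with $H(x,tp)=tH(x,p)$ for $t\geq0$. It is \emph{odd} if $H(x,-p)=-H(x,p)$. We write $\|H\|_0$ for the supremum of $|H|$ on $\Bb\times\partial B$, and $\|H\|_\beta$ for the sum of $\|H\|_0$ and the $C^{0,\beta}$ seminorm on this set, $0<\beta\leq1$.

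Given a nonempty closed set $\O\subset\Bb$ and $g:\O\to\R$, the continuum problem is
\begin{equation}\label{eq:pde}
\left\{\begin{aligned}
\Delta_\infty u+H(x,\nabla u)&=0&&\text{in }B\setminus\O,\\
x\cdot\nabla u&=0&&\text{on }\partial B\setminus\O,\\
u&=g&&\text{on }\O.
\end{aligned}\right.
\end{equation}
In learning problems $\O$ is finite. The choice $\O=\partial B$ gives the Dirichlet problem.

\begin{definition}
A function $u\in C(\Bb)$ is a \emph{subsolution for $H$} if $\Delta_\infty\varphi(x)+H(x,\nabla\varphi(x))\geq0$ whenever $\varphi$ is $C^2$, $u-\varphi$ has a local maximum relative to $\Bb$ at $x\notin\O$, $\nabla\varphi(x)\neq0$, and either $|x|<1$ or $x\cdot\nabla\varphi(x)>0$. It is a \emph{supersolution for $H$} if $-u$ is a subsolution for $-H(x,-p)$. It is a \emph{solution} of \eqref{eq:pde} if it is both and $u=g$ on $\O$.
\end{definition}

We use the hypotheses of \cite{Calder} on the kernel and the points. Let $\O$ be finite, let $\X_n\subset\Bb$ be finite sets containing $\O$, and let $r_n=\max_{x\in\Bb}\dist(x,\X_n)$. The bandwidths $h_n$ satisfy
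\begin{equation}\label{eq:scaling}
h_n\to0\quad\text{and}\quad r_n^2/h_n^3\to0.
\end{equation}
The kernel $\Phi:[0,\infty)\to[0,\infty)$ is $C^2$, with $\Phi\geq1$ on $(0,1)$ and $\Phi=0$ on $[2,\infty)$. For an odd Hamiltonian $H$, we call a sequence of weights \emph{admissible} if
\begin{equation}\label{eq:weights}
w_n(x,y)=\Phi\Big(\frac{|x-y|}{h_n}\Big)\exp\Big(\tfrac12H(x,y-x)+e_n(x,y)\Big),\qquad \max|e_n|=o(h_n).
\end{equation}
We denote by $u_n$ the solution of \eqref{eq:graph} on $\X_n$ with these weights.

Equation \eqref{eq:graph} is unchanged if $w(x,y)$ is multiplied by a positive function of $x$. Up to such a factor, the self-tuning weights $d_n(x)^\alpha d_n(y)^\alpha\Phi(|x-y|/h_n)$ are admissible for $H=2\alpha\nabla\log f\cdot p$, provided $f$ is positive and $C^1$ and $d_n=f+o(h_n)$. So $e_n$ has the size of the estimation error allowed in \cite{Calder}.

Our first result shows that convergence for all admissible weights is equivalent to uniqueness for \eqref{eq:pde}.

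\begin{theorem}\label{thm:limit}
Let $H$ be odd, let $\O$ be finite, and assume \eqref{eq:scaling}. Then \eqref{eq:pde} has a smallest solution $\underline u$ and a largest solution $\overline u$. For any admissible weights, every subsequence of $u_n$ has a further subsequence that converges uniformly to a solution of \eqref{eq:pde}. There are admissible weights for which $u_n\to\overline u$, and others for which $u_n\to\underline u$.
\end{theorem}

\begin{theorem}\label{thm:unique}
Let $\|H\|_1\leq1/100$ and let $\O$ be nonempty and closed. If $u$ is a subsolution and $v$ is a supersolution for $H$, then
\[\max_{\Bb}(u-v)=\max_{\O}(u-v).\]
Suppose in addition that $H$ is odd and $\O$ is finite. Then \eqref{eq:pde} has a unique solution $u$, and under \eqref{eq:scaling} we have $u_n\to u$ uniformly for all admissible weights. Moreover, if $\tilde u$ solves \eqref{eq:pde} for another Hamiltonian with $\|\tilde H\|_0\leq1$, then $|u-\tilde u|\leq C\|H-\tilde H\|_0$, where $C$ depends only on the Lipschitz constant of $g$.
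\end{theorem}

The next theorem is our main result.

\begin{theorem}\label{thm:nonunique}
Let $0<\beta<1$ and $0<\gamma<1/2$. There is $d_0=d_0(\beta,\gamma)$ such that for all $d\geq d_0$ and $\eps>0$ there exist
\begin{enumerate}
\item[(a)] an odd Hamiltonian $H$ with $\|H\|_\beta\leq\eps$, and
\item[(b)] a Hamiltonian $H(x,p)=b(x)\cdot p$ with $\|b\|_{C^{0,\gamma}(\Bb)}\leq\eps$,
\end{enumerate}
each of which has the following properties.
\begin{enumerate}
\item[(i)] For $\O=\partial B$ and some smooth $g$, problem \eqref{eq:pde} has two distinct Lipschitz solutions.
\item[(ii)] For some finite $\O$ and some $g$ we have $\underline u(0)<\overline u(0)$. For these labels, and any $\X_n$ and $h_n$ satisfying \eqref{eq:scaling}, there are admissible weights for which $u_n$ does not converge.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:scale}
Rescaling a ball $B(x_0,\rho)\subset B$ to $B$ replaces $H$ by $\rho H(x_0+\rho x,p)$. Hence for \emph{every} Lipschitz $H$, and in particular for every Lipschitz drift, Theorem \ref{thm:unique} gives uniqueness for the Dirichlet problem in any open subset of $B(x_0,\rho)$, provided $\rho\|H\|_1\leq1/100$. In the examples of Theorem \ref{thm:nonunique}, comparison fails in every ball centered at the origin.
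\end{remark}

\begin{remark}
The dimension $d_0$ given by our proof is large, and we have not tried to reduce it. The errors $e_n$ in Theorem \ref{thm:nonunique}(ii) are chosen for the purpose. We make no claim about divergence when $e_n=0$.
\end{remark}

\begin{remark}
The directed model of \cite[Section 5]{Kyng} minimizes one-sided slopes and is different from \eqref{eq:graph}. The operator in \eqref{eq:graph} was studied on nonsymmetric nearest neighbor graphs in \cite{FCL}. Those graphs do not produce a non-gradient drift.
\end{remark}

\subsection{Outline}
Section \ref{sec:max} contains the maximum principles, on the graph and in the continuum. Section \ref{sec:cons} treats consistency for smooth functions. The counterexamples are constructed in Section \ref{sec:counter}, which can be read independently of the two preceding sections. The theorems above are deduced in Section \ref{sec:proof}, and Section \ref{sec:conc} lists the cases that remain open.

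\section{The maximum principle}\label{sec:max}

\subsection{On the graph}
Fix admissible weights. We will need a biased version of the operator in \eqref{eq:graph}. For $0\leq\eta\leq1$ set
\[m^\pm u(x)=\max_{y\in\X_n}\pm w_n(x,y)(u(y)-u(x))\geq0,\qquad L_n^\eta u=e^{\eta h_n}m^+u-m^-u.\]

\begin{lemma}\label{lem:graph}
For large $n$ there is a unique $u$ with $L_n^\eta u=0$ on $\X_n\setminus\O$ and $u=g$ on $\O$. It takes values in $[\min g,\max g]$, and
\begin{equation}\label{eq:lip}
|u(x)-u(y)|\leq C(|x-y|+h_n)\quad\text{for }x,y\in\X_n,
\end{equation}
with $C$ independent of $n$ and $\eta$.
\end{lemma}

\begin{proof}
For small $t>0$, the update $u\mapsto u+tL^\eta_nu$ on the unlabeled vertices preserves the bounds $\min g\leq u\leq\max g$. Brouwer's theorem gives a solution.

For uniqueness we use the argument of Le Gruyer \cite{LeGruyer}. Given two solutions $u,v$, let $E$ consist of those maximum points of $u-v$ at which $u$ is largest. At $x\in E\setminus\O$ we have $m^+u\leq m^+v$ and $m^-u\geq m^-v$, so both are equalities. If $m^+u(x)>0$, a vertex attaining it is a maximum point of $u-v$ with a larger value of $u$, which is impossible. Hence all four quantities vanish, and all neighbors of $x$ lie in $E$. The graph is connected since $r_n=o(h_n)$. Therefore $E$ meets $\O$, and $u\leq v$.

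To prove \eqref{eq:lip}, note that $w_n(y,x)\geq e^{-Ch_n}w_n(x,y)$. Let $x\notin\O$ and $m^+u(x)>0$. If $y\notin\O$ attains $m^+u(x)$, then $m^-u(y)\geq e^{-Ch_n}m^+u(x)$, and so $m^+u(y)\geq e^{-Ch_n}m^+u(x)$. Follow such steps from $x$ until a label is reached or $\lceil 1/h_n\rceil$ steps have been taken, and do the same downwards using $m^-$. Each step changes $u$ by at least $c\,m^+u(x)$. If both paths reach labels, these labels are distinct. In every case the two paths together have at least $c/h_n$ steps, and therefore $m^\pm u(x)\leq Ch_n$. This proves \eqref{eq:lip} for $|x-y|<h_n$. The general case follows by chaining along the segment from $x$ to $y$.
\end{proof}

\subsection{In the continuum}
We begin with comparison with exponential cones, as in \cite{PPS,ASS}.

\begin{lemma}\label{lem:cone}
A subsolution with a local maximum at $x_0\notin\O$ is constant near $x_0$. If $g$ has Lipschitz constant $L$, then every solution of \eqref{eq:pde} has Lipschitz constant at most $CL$, where $C$ depends only on a bound for $\|H\|_0$.
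\end{lemma}

\begin{proof}
Let $\kappa=\|H\|_0+1$, $a>0$, $z\in\Bb$, and $\varphi_z(x)=a(1-e^{-\kappa|x-z|})$. For $x\neq z$ we have $\Delta_\infty\varphi_z+H(x,\nabla\varphi_z)<0$, and $x\cdot\nabla\varphi_z>0$ if $|x|=1$. So for a subsolution $u$, the function $u-\varphi_z$ has no local maximum outside $\O\cup\{z\}$.

Suppose $u\leq u(x_0)$ on $B(x_0,2\rho)\cap\Bb$, and that this set misses $\O$. If $|z-x_0|<\rho$ and $u(z)<u(x_0)$, choose $a$ so that $u(z)+\varphi_z=u(x_0)$ on $\partial B(z,\rho)$. Then $u\leq u(z)+\varphi_z$ in $B(z,\rho)\cap\Bb$, which is false at $x_0$.

For the second claim, choose $a$ with $a(1-e^{-\kappa t})\geq Lt$ on $[0,2]$. Comparing $\pm u$ with cones gives $|u-u(z)|\leq\varphi_z$ on $\Bb$ for each $z\in\O$. By symmetry, this inequality holds on $\O$ for each $z\in\Bb$. A second comparison extends it to $\Bb$.
\end{proof}

The following proof combines two known ideas: the use of the strong maximum principle by Barles and Busca \cite{BarlesBusca}, and Caffarelli's sup-convolution over balls of variable radius \cite{Caffarelli}.

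\begin{proposition}\label{prop:comp}
Let $u$ be a subsolution for $H+\eta|p|$ and $v$ a supersolution for $H$. Assume that either {\rm(a)} $\eta<0$, or {\rm(b)} $\eta\geq0$ and $\|H\|_1\leq1/100$. Then
\[\max_{\Bb}(u-v)\leq\max\big\{u(x)-v(y):\ |x-y|\leq252\max\{\eta,0\},\ \ x\in\O\text{ or }y\in\O\big\}.\]
\end{proposition}

\begin{proof}
In case (a) let $\lambda=0$ and let $t>0$ be small. In case (b) let $\lambda=1/10$ and $t>63\eta$. It suffices to prove the bound with $|x-y|\leq 4t$ on the right. Suppose that this fails. Define
\[G(x,y)=\log|x-y|-\tfrac\lambda2(|x|^2+|y|^2),\qquad M(s)=\max\{u(x)-v(y):e^{G(x,y)}\leq s\}.\]

We claim that $M(2t)=M(t)$. If not, take a smooth $\Theta$ on $[0,3t)$ with $\Theta(0)=0$, $\Theta'>0$, $\Theta(2t)<M(2t)-M(t)$, and $\Theta\to\infty$ at $3t$. The maximum of $u(x)-v(y)-\Theta(e^G)$ exceeds $M(t)$. It is therefore attained at a pair $x,y\notin\O$ with $t<r:=|x-y|<4t$. Put $e=(x-y)/r$ and
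\[p=r\nabla_xG=e-\lambda rx,\quad q=-r\nabla_yG=e+\lambda ry,\quad \xi=(\xi_1,\xi_2)=\Big(\frac p{|p|^2},\frac q{|q|^2}\Big).\]
Then $|p|,|q|\in[\frac45,\frac65]$ and $\nabla G\cdot\xi=0$. If $|x|=1$, then $e\cdot x\geq r/2$, so $p\cdot x>0$. Likewise $q\cdot y<0$ if $|y|=1$. Thus the differential inequalities are available at both points. We apply the theorem on sums \cite[Theorem 3.2]{CIL} and test its matrix inequality on $\xi$. The terms containing $\nabla G\otimes\nabla G$ drop out, and by homogeneity we obtain
\begin{equation}\label{eq:sums}
H(x,\xi_1)-H(y,\xi_2)+\eta|\xi_1|\geq-r\,\nabla^2G[\xi,\xi].
\end{equation}
In case (a), $\xi_1=\xi_2=e$ and the right side is zero. This is impossible for small $t$, since $H$ is uniformly continuous on $\Bb\times\partial B$. In case (b), $|\xi_1-\xi_2|=|p-q|/(|p||q|)\leq2\lambda r/(|p||q|)\leq r/3$, and
\[\nabla^2G[\xi,\xi]\leq\frac{|\xi_1-\xi_2|^2}{r^2}-\lambda|\xi|^2\leq\frac{4\lambda^2-\lambda(|p|^2+|q|^2)}{|p|^2|q|^2}\leq-\frac1{25}.\]
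The left side of \eqref{eq:sums} is at most $2\|H\|_1r+\frac54\eta$. Hence $r\leq63\eta<t$, a contradiction. This proves the claim.

The convex set $E=\{(x,y)\in\Bb\times\Bb:|x-y|<2t\}$ lies between $\{e^G\leq t\}$ and $\{e^G\leq2t\}$. By the claim, $u(x)-v(y)$ attains its supremum over $E$. At a maximizing pair, $u$ has a local maximum at $x\notin\O$ and $v$ has a local minimum at $y\notin\O$. Lemma \ref{lem:cone} shows that the maximizing pairs form an open subset of $E$. This subset is also closed, so it is all of $E$. But $E$ contains $(x,x)$ for $x\in\O$, a contradiction.
\end{proof}

\section{Consistency for smooth functions}\label{sec:cons}

We adapt the consistency argument of \cite{Calder}. Since $H$ is only continuous, we first replace it by a linear function that agrees with it in the two relevant directions.

\begin{lemma}\label{lem:cons}
Let $\varphi\in C^2(\R^d)$, $x_0\in\Bb$ and $p=\nabla\varphi(x_0)\neq0$, with $x_0\cdot p<0$ if $|x_0|=1$. If
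\[\Delta_\infty\varphi(x_0)+H(x_0,p)+\tfrac\eta2|p|>0\]
and $\X_n\ni x_n\to x_0$, then $L^\eta_n\varphi(x_n)>0$ for large $n$.
\end{lemma}

\begin{proof}
Write $h=h_n$, $\nu=p/|p|$ and $a=\frac12H(x_0,\nu)\nu$. For $z\in\R^d$ let
\[\psi_n(z)=\Phi(|z|)e^{ha\cdot z}(\varphi(x_n+hz)-\varphi(x_n)).\]
Then $\psi_n/h\to\Phi(|z|)p\cdot z$ uniformly. Consequently, if $\psi_n(z_n)$ is within $o(h)$ of the maximum, then $z_n/|z_n|\to\nu$ and $|z_n|\Phi(|z_n|)\geq c$. For the minimum the same holds with $-\nu$. Since $H$ is odd, at vertices $y=x_n+hz_n$ of either kind we have
\[w_n(x_n,y)(\varphi(y)-\varphi(x_n))=\psi_n(z_n)+o(h^2).\]
At all other vertices the error is $O(h^2)$. It follows that $-m^-\varphi(x_n)\geq\min\psi_n-o(h^2)$.

If $z$ maximizes $\psi_n$, then $x_n+hz\in B$ for large $n$, by the hypothesis on $x_0\cdot p$. Also $\nabla\psi_n(z)=0$ and $|\nabla^2\psi_n|\leq Ch$ near $z$. Passing to the nearest vertex loses at most $Cr_n^2/h=o(h^2)$, so $m^+\varphi(x_n)\geq\max\psi_n-o(h^2)$.

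Finally, let $-z_n$ minimize $\psi_n$, and put $s_n=|z_n|\leq2$. Taylor expansion gives
\begin{align*}
L_n^\eta\varphi(x_n)&\geq e^{\eta h}\psi_n(z_n)+\psi_n(-z_n)-o(h^2)\\
&=h^2s_n^2\Phi(s_n)\Big(\Delta_\infty\varphi(x_0)+H(x_0,p)+\frac{\eta}{s_n}|p|\Big)+o(h^2),
\end{align*}
which is positive for large $n$.
\end{proof}

\section{Failure of comparison for H\"older drifts}\label{sec:counter}

In this section subsolutions and supersolutions are understood in an open set, with no labels or boundary condition. We prove the following.

\begin{theorem}\label{thm:local}
Let $N=j^2/(2j-1)\geq30$ with $j$ an integer, and let $d$ be large depending on $N$. On some ball centered at $0\in\R^d$ there exist
\begin{enumerate}
\item[(a)] an odd Hamiltonian that is H\"older continuous with exponent $\frac{3N-5}{3N+16}$, and
\item[(b)] a Hamiltonian $b\cdot p$, where $b$ is H\"older continuous with exponent $\frac{3N-5}{6N+77}$,
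\end{enumerate}
each of which has a subsolution $u$ and a supersolution $v$ with $u(0)=v(0)$ and $u<v$ elsewhere.
\end{theorem}

We write $\D u=\nabla^2u[\nabla u,\nabla u]$, so that the equation reads $\D u+|\nabla u|^2H(X,\nabla u)=0$. Points are denoted by $X=(x,y)$, where $y\in\R^2$ and $x=(x',s)\in\R^{d-3}\times\R$. Constants may depend on $N$ and $d$, but not on the scale $\tau$ introduced below. The notation $a\asymp b$ means $ca\leq b\leq Ca$.

\subsection{Building blocks}
Aronsson \cite{Aronsson} constructed an $\infty$-harmonic function $A\in C^1(\R^2)$ that is positively homogeneous of degree $N$, has $\nabla A\neq0$ away from the origin, and is smooth outside $2j$ rays. If $e$ is the unit vector on one of these \emph{singular rays}, then $A(e)\neq0$. The formula is recalled in Appendix \ref{app:A}. We normalize so that $|A|\leq1$ on the unit disc, and we write $\angle y$ for the angle between $y$ and the nearest singular ray. Off these rays, $\D A=0$ and homogeneity give
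\begin{equation}\label{eq:det}
\det\nabla^2A=-\big|\nabla|\nabla A|\big|^2\neq0.
\end{equation}

We remove the critical point of $A$ with the patching theorem of Crandall, Gunnarsson and Wang \cite{CGW}. For an $\infty$-subharmonic function and $c>0$, that theorem gives an $\infty$-subharmonic minorant which agrees with it wherever its local Lipschitz constant is at least $c$, and whose test functions from above have gradients of length at least $c$. Applying it to $A$ and rescaling, we obtain a locally Lipschitz function $J$ such that $\D J\geq0$ and $|\nabla J|\geq c$ in the viscosity sense, and
\begin{equation}\label{eq:J}
0\leq A-J\leq\tfrac14 16^{-N},\qquad J=A\ \text{ for }|y|\geq2^{-12}.
\end{equation}

In the $x$ variables we use a function of Whitney type that is $\infty$-harmonic to high order on the hyperplane $s=0$. Let $m$ be the integer with
\begin{equation}\label{eq:m}
4N+3\leq m<4N+4.
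\end{equation}

\begin{lemma}\label{lem:F}
If $d$ is large, there are a curve $\Gamma:[-1,1]\to\{s=0\}$, with $\Gamma(0)=0$ and image $K$, and a $C^2$ function $F$ defined near $K$ in $\R^{d-2}$, such that
\[|\Gamma(t)-\Gamma(t')|^{m+3}\asymp|t-t'|,\qquad F(\Gamma(t))=t,\]
\[|\nabla F|\leq C\dist(x,K)^m,\quad|\nabla^2F|\leq C\dist(x,K)^{m-1},\quad|\D F|\leq C|s|^{3m-1}.\]
For each small $\tau>0$ there is also a curve $\Gamma_\tau$, defined on $[-1,1]$ and lying in $\{|s|\leq C\tau^3\}$, with $F(\Gamma_\tau(t))=t$, $|\Gamma_\tau-\Gamma|\leq C\tau$, and Lipschitz constant at most $C\tau^{-m-2}$.
\end{lemma}

The proof is in Appendix \ref{app:F}. We set
\[W(x,y)=F(x)+A(y),\qquad\Sigma=K\times\{0\}.\]
Note that the origin is the only zero of $W$ on $\Sigma$.

\subsection{An approximate subsolution}
We will lower $W$ slightly away from $\Sigma$ by taking the supremum of many local pieces. In the $y$ variables each piece is a rescaled copy of a \emph{model} $P$, which depends on a small parameter $\eps>0$ and has an associated \emph{profile} $Z$. Put $\Lambda=2^{8N+3}$. There are three kinds of models.

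\emph{The core model} is $P=J-\eps Z$ with $Z=4+J$, on the disc $|y|\leq1$. There $3\leq Z\leq5$.

\emph{The ray models} are defined, for each singular unit vector $e$, by
\[P(y)=A(e)+\lambda^{-1}\big(A(e+\lambda(y-e))-A(e)\big)-2\eps,\qquad\lambda=1-L\eps A(e).\]
The domain consists of the points with $\frac12\leq|y|\leq2$ within angle $\vartheta$ of $e$. These functions are $\infty$-harmonic. As $\eps\to0$ we have
\[\frac{A-P}{\eps}\longrightarrow Z:=2+LA(e)\big((y-e)\cdot\nabla A(y)-A(y)+A(e)\big),\]
locally uniformly, and locally in $C^2$ off the singular rays. On the ray itself,
\[Z(\rho e)=2+LA(e)^2\big((N-1)\rho^N-N\rho^{N-1}+1\big)\geq2,\]
with equality only at $\rho=1$. We fix $L$ large and then $\vartheta$ small, so that $Z>\frac32$ on the domain, $Z<\frac52$ on its arc $|y|=1$, and $Z>\Lambda$ on its arcs $|y|=\frac12$ and $|y|=2$. By \eqref{eq:det}, $\nabla Z=LA(e)\nabla^2A\,(y-e)$ does not vanish off the singular rays.

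\emph{The sector model} is $P=A-\eps Z$ on
\[E=\{2^{-6}\leq|y|\leq3,\ \angle y\geq\vartheta/2\}.\]
Here $Z$ is the sum of a smooth function of $|y|$ and a smooth function of the polar angle. We choose them so that $Z\geq\frac12$ everywhere, $Z>\Lambda$ on $\partial E$, $Z\leq1$ on $\{\frac12\leq|y|\leq2,\ \angle y\geq\vartheta\}$, and the radial derivative of $Z$ is positive for $\frac1{16}\leq|y|\leq3$.

On the domain of every model we thus have
\begin{equation}\label{eq:gradZ}
|\nabla Z|\geq c\quad\text{where }|y|\geq\tfrac1{16}\text{ and }\angle y\geq\vartheta/3.
\end{equation}
Fix $T\geq8$ with $|P|\leq T$ for all models, and let $\mu(t)=2-(t/T)^2$.

Now fix $\sigma\in\{3N,4N\}$. A \emph{generation} is a number $\tau=2^{-i}\leq\tau_0$, where the dyadic number $\tau_0$ is as small as the estimates below require. To it we attach
\begin{equation}\label{eq:scales}
r=\tau^4,\qquad S=r^{N-1},\qquad\eps=\tau^\sigma,\qquad\psi=\eps r^N,\qquad\|x\|_\tau^2=\frac{|x'|^2}{R^2\tau^2}+\frac{s^2}{\tau^4}.
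\end{equation}
Its \emph{centers} are the points $\Gamma_\tau(t)$ with $t\in\tau^{m+12}\Z\cap[-1,1]$. Consecutive centers are at distance at most $C\tau^{10}$. We fix $R$ so large that, for all $t$, each of $\Gamma(t)$, $\Gamma_{\tau/2}(t)$ and $\Gamma_{2\tau}(t)$ is within $\frac1{10}$ of a center in the norm $\|\cdot\|_\tau$.

A generation $\tau$, one of its centers $\bar x$, and a model $P$ determine the \emph{piece}
\begin{equation}\label{eq:piece}
U(x,y)=F(x)+r^NP(y/r)-\zeta(x)\,\mu(P(y/r)),
\end{equation}
where
\[\zeta=\tau\psi(1+Q+Q^l),\qquad Q(x)=\|x-\bar x\|^2_\tau,\qquad 2^l=(\tau\eps)^{-1}.\]
Its domain is the set where $Q\leq2$ and $y/r$ lies in the domain of $P$. Since $l=O(\log(1/\tau))$, on this set we have
\begin{equation}\label{eq:zeta}
\tau\psi\leq\zeta\leq2r^N,\qquad|\nabla\zeta|\leq\tau^{-3}\zeta,\qquad|\nabla^2\zeta|\leq\tau^{-6}\zeta.
\end{equation}
Also $\dist(x,K)\leq C\tau$ and $|s|\leq2\tau^2$ there, so Lemma \ref{lem:F} and \eqref{eq:m} give
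\begin{equation}\label{eq:Fb}
|\nabla F|\leq C\tau^m\leq C\tau^3r^N,\qquad|\nabla^2F|\leq C\tau^{m-1},\qquad|\D F|\leq\tau^{24N}.
\end{equation}

\begin{lemma}\label{lem:margin}
In the interior of their domains, core and ray pieces satisfy $\D U\geq c\,\tau^{\sigma-3}S^3$ in the viscosity sense, and sector pieces satisfy $\D U\geq-C\tau^{\sigma-4}S^3$. Any test function touching a piece from above has gradient of length comparable to $S$.
\end{lemma}

\begin{proof}
Write $U=\Psi(x,\hat P(y))$, where $\hat P(y)=r^NP(y/r)$ and $\Psi(x,t)=F(x)+t-\zeta(x)\mu(t/r^N)$. Then $\frac12\leq\Psi_t\leq\frac32$ and $\Psi_{tt}\asymp\zeta r^{-2N}$. Where $P$ is smooth, $|\nabla\hat P|\asymp S$ and
\[\D U=\Psi_t^3\D\hat P+\Psi_t^2\Psi_{tt}|\nabla\hat P|^4+2\Psi_t|\nabla\hat P|^2\nabla_x\Psi\cdot\nabla_x\Psi_t+\nabla_x^2\Psi[\nabla_x\Psi,\nabla_x\Psi].\]
The second term is at least $c\zeta r^{2N-4}$. By \eqref{eq:zeta} and \eqref{eq:Fb}, the third is $O(\tau^{-6}\zeta r^{2N-2})$ and the fourth is $\D F+O(\tau^{-12}\zeta r^{2N})$. Both are negligible compared with the second. Hence
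\[\D U\geq\Psi_t^3\D\hat P+c\tau\psi r^{2N-4}=\Psi_t^3\D\hat P+c\tau^{\sigma-3}S^3.\]
For the sector model $|\D\hat P|\leq C\eps S^3/r$, and for the other models $\D\hat P\geq0$.

To justify this for the nonsmooth models, let $\varphi$ touch $U$ from above at $(x_0,y_0)$, and write $\varphi=\Psi(x,\tilde\varphi)$. Then $\tilde\varphi$ touches $\hat P(y)$ from above, so $\nabla\tilde\varphi=(0,q)$ with $|q|\asymp S$, and $\nabla\varphi=(\nabla_x\Psi,\Psi_tq)$. The function
\[y\mapsto\tilde\varphi\Big(x_0+\frac{q\cdot(y-y_0)}{\Psi_t|q|^2}\nabla_x\Psi,\ y\Big),\]
with coefficients frozen at the contact point, touches $\hat P$ from above and has gradient $q$. The inequality $\D\hat P\geq0$ therefore gives $\nabla^2\tilde\varphi[\nabla\varphi,\nabla\varphi]\geq0$. In the formula for $\D\varphi$, this quantity times $\Psi_t$ replaces the first term above, and the other terms are unchanged, with $q$ in place of $\nabla\hat P$.
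\end{proof}

We call $W-U$ the \emph{deficit} of a piece. It is always at least $\psi/2$. For a core piece, \eqref{eq:J} shows that at points where $Q\leq1$,
\begin{equation}\label{eq:deficit}
W-U\leq\tfrac12(r/16)^N,\qquad\text{and}\qquad W-U\leq6\psi\ \text{ if }|y|\geq2^{-12}r.
\end{equation}
Let $u_0$ be the supremum of all pieces, each taken on its own domain. If $X_0\in\Sigma$ and $r/16<|X-X_0|\leq r$, then \eqref{eq:deficit} applies at $X$ to some core piece of the corresponding generation. Hence, near $\Sigma$,
\begin{equation}\label{eq:flat}
0\leq W-u_0\leq\dist(X,\Sigma)^N.
\end{equation}
The domains of generation $\tau$ lie within $C\tau$ of $\Sigma$. So the family of pieces is locally finite off $\Sigma$, and $u_0<W$ there.

A piece of generation $\tau$ is \emph{active} at a point $X$ of its domain if $U(X)\geq u_0(X)-\tau^{17}\psi$. Let $\RR_\tau$ be the union of the domains of the sector pieces of generation $\tau$. Let $\RR'_\tau$ be the set of $(x,y)$ such that
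\[\|x-\bar x\|_\tau^2\leq3\text{ for some center }\bar x,\qquad2^{-7}r\leq|y|\leq4r,\qquad\angle y\geq\vartheta/3.\]
It contains the $cr$-neighborhood of $\RR_\tau$. We work in a ball $\U$ centered at the origin. By \eqref{eq:flat}, we can take it so small that no piece of generation $\tau_0$ is active in $\U$ and $\RR'_{\tau_0}$ misses $\U$. For small $\tau_0$ and $\U$, only centers $\Gamma_\tau(t)$ with $|t|<\frac12$ play a role.

The last part of the next lemma is the key point: wherever the equation may be violated, the gradient of an active piece is not parallel to $\nabla W$.

\begin{lemma}\label{lem:active}
Let $U$ be active at $X\in\U\setminus\Sigma$.
\begin{enumerate}
\item[(i)] The point $X$ is interior to the domain of $U$.
\item[(ii)] If $X\in\RR'_\tau$, then the generation of $U$ lies in $[\tau/4,2\tau]$. Formula \eqref{eq:piece} defines a $C^2$ function on $B(X,cr)$, with $|\nabla U-\nabla W|\leq C\eps S$ and $|\nabla^2U|+|\nabla^2W|\leq CS/r$.
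\item[(iii)] If $X\in\RR'_\tau$, then the component of $\nabla U(X)$ orthogonal to $\nabla W(X)$ has length at least $c\,\tau^{11}\eps S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $\|x-\bar x\|_\tau^2\leq3$ for a center of generation $\tau<\tau_0$, and $|y|\leq4r$. We have $\|\cdot\|_{2\tau}\leq\frac12\|\cdot\|_\tau$ and $\frac{\sqrt3}2+\frac1{10}<1$. So \eqref{eq:deficit} applies at $(x,y)$ to a core piece of generation $2\tau$, and gives
\begin{equation}\label{eq:parent}
W-u_0\leq\tfrac12r^N,\qquad\text{and}\qquad W-u_0\leq\tfrac34\Lambda\psi\ \text{ if }|y|\geq2^{-8}r.
\end{equation}

(i) Let $U$ have generation $\tau$. We go through the boundary of its domain. Where $Q=2$ the deficit is at least $r^N$, and where $Z>\Lambda$ it is at least $(\Lambda-1)\psi$. By \eqref{eq:parent}, $U$ is not active at such points. On the straight sides of a ray model, $Z>\frac32$ while the sector profile is at most $1$. On the boundary of the core model, $Z\geq3$ while a ray or sector profile is below $\frac52$. In these two cases $\Psi_t\geq\frac12$ shows that another piece with the same center exceeds $U$ by at least $\psi/5$.

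(ii) Let $U$ have generation $\tau'$, and denote its scales by primes. From $2^{-7}r\leq|y|\leq3r'$ we get $\tau'\geq\tau/4$. By \eqref{eq:parent}, the deficit of $U$ is at most $\Lambda\psi+(\tau')^{17}\psi'$. Since it is at least $\psi'/2$, we get $\psi'\leq4\Lambda\psi$, and so $\tau'\leq2\tau$. It follows that $|y|\geq2^{-11}r'$, and thus $J=A$ near $y/r'$. The bound on the deficit also gives $\zeta\leq C\psi$. By the bound on $\nabla\log\zeta$, this persists on $B(X,cr)$. The estimates now follow from \eqref{eq:piece}--\eqref{eq:Fb}.

(iii) By (ii), we may let $\tau$ denote the generation of $U$ from now on. We keep the facts $|y|\geq2^{-11}r$ and $\angle y\geq\vartheta/3$. Write
\[\nabla(W-U)=\lambda\nabla W+q,\qquad q\perp\nabla W,\qquad|\lambda|\leq C\eps,\]
and suppose that $|q|\leq\tau^{11}\eps S=\tau^7\psi$. The $x$-component of this identity is
\begin{equation}\label{eq:xcomp}
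\mu\nabla\zeta=\lambda\nabla F+O(\tau^7\psi).
\end{equation}
The right side is $O(\tau^3\psi)$, whereas $|\nabla\zeta|\geq\tau\psi|\nabla Q|\geq c\psi|x-\bar x|/\tau$. Therefore $|x-\bar x|\leq C\tau^4$. In particular $\zeta\leq2\tau\psi$ and $\nabla\zeta=(1+o(1))\tau\psi\nabla Q$.

If $|y|\leq r/16$, then \eqref{eq:deficit} applies at $X$ to a core piece of generation $\tau/2$. Its deficit is at most $6\cdot2^{-7N}\psi$, so $U$ would not be active. Thus $|y|>r/16$. Now $\nabla_y(W-U)=\eps S(\nabla Z(y/r)+o(1))$, and \eqref{eq:gradZ} gives $|\lambda|\geq c\eps$.

Let $\bar x+\xi$ be the adjacent center with $F(\bar x+\xi)-F(\bar x)=\operatorname{sign}(\lambda)\tau^{m+12}$. Since $|\xi|\leq C\tau^{10}$, \eqref{eq:Fb} gives
\[\nabla F(x)\cdot\xi=\operatorname{sign}(\lambda)\tau^{m+12}+O(\tau^{m+13}).\]
By \eqref{eq:m}, $\lambda\nabla F\cdot\xi\geq c\tau^{16}\psi$. The error in \eqref{eq:xcomp} contributes only $O(\tau^{17}\psi)$, so $\nabla Q\cdot\xi\geq c\tau^{15}$. Consequently
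\[\|x-\bar x-\xi\|_\tau^2=Q(x)-\nabla Q(x)\cdot\xi+\|\xi\|_\tau^2\leq Q(x)-c\tau^{15}+C\tau^{16}.\]
The piece with the same model and center $\bar x+\xi$ thus exceeds $U$ at $X$ by at least $c\tau^{16}\psi$. This contradicts the assumption that $U$ is active.
\end{proof}

By part (i) and \eqref{eq:flat}, $u_0$ is continuous in $\U$. A test function touching $u_0$ from above off $\Sigma$ also touches an active piece from above.

From now on $u_0$ denotes the function obtained with $\sigma=3N$, and $\eps=\tau^{3N}$. We repeat the construction for $(-F,-A)$ with $\sigma=4N$, and call the negative of the result $v_0$. The centers, the angle $\vartheta$, and the sets $\RR_\tau,\RR_\tau',\U$ can be taken to be the same. Thus $v_0$ is an infimum of pieces $V$, and
\[u_0=W=v_0\ \text{ on }\Sigma,\qquad u_0<W<v_0\ \text{ in }\U\setminus\Sigma.\]
Put $\omega=\eps\tau^{-5}$. Lemmas \ref{lem:margin} and \ref{lem:active} give the following for active pieces, with $\tau$ the generation of the piece:
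\begin{align}
\D U&\geq c\tau^2\omega S^3,&\D V&\leq0&&\text{outside }\textstyle\bigcup\RR_\tau,\label{eq:out}\\
\D U&\geq-C\tau\omega S^3,&\D V&\leq\tau^4\omega S^3&&\text{everywhere.}\label{eq:in}
\end{align}
In $\RR'_\tau$, the angle between $\nabla U$ and $\nabla W$ lies between $c\tau^{11}\eps$ and $C\eps$, while $|\nabla V-\nabla W|\leq C\tau^N\eps S$.

\subsection{Proof of Theorem \ref{thm:local}(a)}
Let $\varrho=|y|^{1/4}$, which is comparable to $\tau$ on $\RR'_\tau$. The cutoff
\[\chi=\sup_\tau\big(1-\dist(X,\RR_\tau)/(cr)\big)_+\]
equals $1$ on $\bigcup\RR_\tau$ and vanishes outside $\bigcup\RR'_\tau$. Let $\nu=\nabla W/|\nabla W|$, and let $\varsigma$ be a Lipschitz function equal to $-1$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $|p|=1$ define
\[H(X,p)=\varrho^{3N-5}\chi(X)\,(p\cdot\nu)\,\varsigma\Big(\frac{|p-(p\cdot\nu)\nu|}{\varrho^{3N+12}}\Big),\]
with $H=0$ where $\chi=0$, and extend homogeneously. This Hamiltonian is odd.

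With $a=3N-5$ and $a'=3N+16$, we have $|H|\leq C\varrho^a$ on unit vectors, and the local Lipschitz constant is at most $C\varrho^{a-a'}$. These bounds imply H\"older continuity with exponent $a/a'$. Indeed, given two points, let $\varrho$ be the larger of its two values. We use the first bound if the points are at least $\varrho^{a'}$ apart, and the second otherwise.

The factor $\varsigma$ equals $1$ at the gradient direction of an active $U$, and $-1$ at that of an active $V$. So $H(X,\nabla U)\geq0\geq H(X,\nabla V)$, and on $\RR_\tau$ both have absolute value at least $c\omega S$. By \eqref{eq:out} and \eqref{eq:in}, $\tilde v=v_0$ is a supersolution off $\Sigma$, and $\tilde u=u_0$ satisfies
\begin{equation}\label{eq:strict}
\D\tilde u+|\nabla\tilde u|^2H(X,\nabla\tilde u)\geq4|\nabla\tilde u|^4
\end{equation}
there in the viscosity sense. For the latter we used that $\tau^2\omega=\tau^{3N-3}$ is much larger than $S=\tau^{4N-4}$.

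Let $\phi(t)=t-t^2$, $u=\phi(\tilde u)$ and $v=\tilde v$. We may assume $|\tilde u|\leq\frac14$, so that $\phi'>0$ and $\phi''/\phi'\geq-4$. The identity
\[\D u+|\nabla u|^2H(X,\nabla u)=(\phi')^3\Big(\D\tilde u+|\nabla\tilde u|^2H(X,\nabla\tilde u)+\frac{\phi''}{\phi'}|\nabla\tilde u|^4\Big),\]
applied to test functions, shows that $u$ is a subsolution off $\Sigma$. At $X_0\in\Sigma$, \eqref{eq:flat} shows that $u$ and $v$ differ from their values at $X_0$ by $O(|X-X_0|^N)$. Every test function there has zero gradient, and there is nothing to check. Finally, $u-v=(\tilde u-\tilde v)-\tilde u^2\leq0$, with equality only at points of $\Sigma$ where $W=0$, that is, only at the origin.\qed

\subsection{Proof of Theorem \ref{thm:local}(b)}
We now reproduce the effect of $\varsigma$ with an oscillating drift. In the spirit of Nash's construction \cite{Nash}, we add localized plane waves to $v_0$, with wave vectors almost orthogonal to its gradient. They contribute a negative mean and an oscillating remainder to $\D$, and the drift cancels the remainder. The gradients of the pieces $U$ cross these waves. For them the oscillation in the drift can be removed by a much smaller corrector, which contributes almost no mean.

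\emph{Step 1: Cells and frequencies.} For each generation set
\[\theta=\eps\tau^{24},\qquad\ell=\eps\tau^{32},\qquad\delta=\theta^3/\omega=\tau^{6N+77}.\]
Then
\begin{equation}\label{eq:ratios}
\ell/r=\tau^4\theta,\qquad\delta/\ell=\tau^{21}\theta,\qquad\theta/r=\tau^{25}\omega.
\end{equation}
We prove the theorem on $\frac12\U$. For each $\tau$ choose a maximal $\ell$-separated subset of $\RR_\tau\cap\frac12\U$, and enumerate all these points as $X_1,X_2,\dots$. A subscript $a$ marks the scales belonging to $X_a$. The \emph{cell} $B_a=B(X_a,3\ell_a)$ lies in $\RR'_{\tau_a}\cap\U$. Cells that meet have comparable generations, so each cell meets at most $C$ others. Choose smooth cutoffs $0\leq\chi_a,\tilde\chi_a\leq1$ at scale $\ell_a$, supported in $B_a$, with $\chi_a=1$ on $B(X_a,\ell_a)$ and $\tilde\chi_a=1$ on the support of $\chi_a$.

To each cell we assign orthonormal vectors $e_1,e_2\perp\nabla W(X_a)$ and the frequencies
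\[k_{a,1}=e_1/\delta_a,\qquad k_{a,2}=e_2/\delta_a,\qquad k_{a,3}=k_{a,1}+k_{a,2}.\]
We do so inductively, in such a way that
\begin{equation}\label{eq:nonres}
|(n_1k_{a,1}+n_2k_{a,2}+k')\cdot\nabla U(X_a)|\geq\tau_a^{-3}S_a\theta_a/\delta_a.
\end{equation}
Here $(n_1,n_2)\neq(0,0)$ are any integers with $|n_i|\leq3$, $k'$ is any signed sum of at most two frequencies of earlier cells meeting $B_a$, and $U$ is any piece of $u_0$ that is active somewhere in $B_a$.

To see that this is possible, drop the subscript $a$. The centers of these pieces are within $C\tau$ of one another, so their parameters $t$ lie in an interval of length $C\tau^{m+3}$. Hence there are at most $C\tau^{-9}$ conditions. By Lemma \ref{lem:active} and \eqref{eq:ratios}, the component of $\nabla U(X_a)$ orthogonal to $\nabla W(X_a)$ has length at least $c\tau^{11}\eps S=c\tau^{-13}S\theta$. Choose $(e_1,e_2)$ uniformly at random. Then $n_1e_1+n_2e_2$ is uniform on a sphere of radius at least $1$ in a space of dimension $d-1\geq3$, so its coordinates have bounded densities. Each condition fails with probability at most $C\tau^{10}$, and a good choice exists.

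\emph{Step 2: The supersolution.} Let
\[w=-\sum_aS_a\theta_a\delta_a\chi_a\sum_{i=1}^3\cos(k_{a,i}\cdot X),\qquad G=\frac14\sum_a\omega_aS_a^3\chi_a^3.\]
In the estimates below, scales without subscripts refer to any cell containing the point in question. The function $f=\cos z_1+\cos z_2+\cos(z_1+z_2)$ has
\[\D f=f_1^2f_{11}+f_2^2f_{22}+2f_1f_2f_{12}.\]
The first two terms are derivatives of periodic functions. The mean of the third is that of $-2\sin z_1\sin z_2\cos(z_1+z_2)$, which is $\frac12$. Terms of $\D w$ in which a derivative falls on a cutoff are $O(\omega S^3\delta/\ell)$. Therefore
\[\D w=-2G+\Theta+O(\tau^4\omega S^3),\]
where $\Theta$ is locally a sum of at most $C$ terms of the form
\begin{equation}\label{eq:term}
M\chi_a\chi_{a'}\chi_{a''}\cos(k\cdot X),\qquad|M|\leq C\omega S^3,\qquad k=\pm k_{a,i}\pm k_{a',i'}\pm k_{a'',i''}.
\end{equation}
The combinations $\pm(k_{a,1}+k_{a,2}-k_{a,3})$ make up $-2G$ and are excluded from $\Theta$. In every other combination there is a cell whose frequencies do not cancel among themselves. We name the indices in \eqref{eq:term} so that $a$ is the last such cell. Then $k$ is one of the vectors in \eqref{eq:nonres}.

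Let $V$ be active at $X$, and let $p=\nabla V(X)$. For a cell containing $X$, orthogonality and \eqref{eq:ratios} give
\[|k_{a,i}\cdot p|+|p|/\ell\leq CS(\tau^N\eps+\ell/r+\delta/\ell)/\delta\leq C\tau^4S\theta/\delta,\]
since $N\geq28$. Also $|\nabla w|\leq CS\theta$. It follows that $\nabla^2w[p,p]$ and $\nabla^2w[p,\nabla w]$ are $O(\tau^4\omega S^3)$. The cross terms containing $\nabla^2V$ are $O(S^3\theta/r)$. Hence
\begin{equation}\label{eq:Vw}
\D(V+w)=\D V-2G+\Theta+O(\tau^4\omega S^3).
\end{equation}

\emph{Step 3: The subsolution.} For a piece $U$ of $u_0$ define
\[w_U=-\sum\frac{M\chi_a\chi_{a'}\chi_{a''}\cos(k\cdot X)}{(k\cdot\nabla U(X_a))^2},\]
where the sum is over those terms \eqref{eq:term} for which $U$ is active somewhere in $B_a\cap B_{a'}\cap B_{a''}$. By \eqref{eq:nonres},
\[|w_U|+\delta|\nabla w_U|+\delta^2|\nabla^2w_U|\leq C\tau^6S\theta\delta.\]
Let $U$ be active at $X$, and let $p=\nabla U(X)$. Every term of $\Theta$ whose support contains $X$ then occurs in the sum. By \eqref{eq:ratios} and \eqref{eq:nonres}, both $|k\cdot(p-\nabla U(X_a))|$ and $|p|/\ell$ are at most $C\tau^7|k\cdot\nabla U(X_a)|$. Hence
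\[\nabla^2w_U[p,p]=\Theta+O(\tau^7\omega S^3),\qquad|\nabla^2w_U\,p|\leq C\tau^3S^2\theta^2/\delta.\]
The terms $\nabla^2w_U[p,\nabla w_U]$ and $\D w_U$, and the cross terms containing $\nabla^2U$, are $O(\tau^9\omega S^3)$. Thus
\begin{equation}\label{eq:Uw}
\D(U+w_U)=\D U+\Theta+O(\tau^4\omega S^3).
\end{equation}

Set $\tilde u=\sup_U(U+w_U)$ and $\tilde v=v_0+w$. In a cell of generation $\tau$ the perturbations are at most $\tau^{13N}$, and every piece defined there has generation at least $\tau/4$. So the perturbations are much smaller than the deficits and the activity thresholds. It follows that off $\Sigma$ the supremum defining $\tilde u$ is attained only by active pieces, and that $\tilde u<W<\tilde v$ there. Both functions are continuous, and they differ from $W$ by $O(\dist(X,\Sigma)^N)$.

\emph{Step 4: The drift.} Regard $A$ as a function on $\R^d$, and define
\[b=\Big(G-\Theta-\sum_a\tau_a^3\omega_aS_a^3\tilde\chi_a\Big)\frac{\nabla A}{|\nabla A|^4},\]
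with $b=0$ outside the cells. Then $|b|\leq C\varrho^{3N-5}$ and $|\nabla b|\leq C\varrho^{3N-5-(6N+77)}$. As in part (a), $b$ is H\"older continuous with the stated exponent.

In a cell, the gradient $q$ of a perturbed active piece is $\nabla A+O(\tau^7S)$, by \eqref{eq:Fb}. So $|q|^2b\cdot q$ equals the expression in parentheses times $1+O(\tau^7)$. On the support of any $\chi_a$, \eqref{eq:in} and \eqref{eq:Vw} now give
\[\D(V+w)+|q|^2b\cdot q\leq-G-c\tau^3\omega S^3+C\tau^4\omega S^3<0.\]
Off these supports $w$, $G$ and $\Theta$ vanish, the drift term is nonpositive, and \eqref{eq:out} applies. Hence $\tilde v$ is a supersolution off $\Sigma$.

For $U$, \eqref{eq:Uw} gives in every cell
\[\D(U+w_U)+|q|^2b\cdot q\geq\D U+G-C\tau^3\omega S^3\geq c\tau^2\omega S^3.\]
The last step uses $G\geq c\omega S^3$ and \eqref{eq:in} on $\bigcup\RR_\tau$, and \eqref{eq:out} elsewhere. Outside the cells \eqref{eq:out} gives the same bound directly. Thus \eqref{eq:strict} holds with $H=b\cdot p$. As in part (a), $u=\tilde u-\tilde u^2$ and $v=\tilde v$ have the required properties.\qed

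\section{Proof of main results}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Let $u_n^\eta$ be the function given by Lemma \ref{lem:graph}, extended to $\Bb$ by its value at a nearest vertex. By \eqref{eq:lip} and the Arzel\`a--Ascoli argument, every subsequence has a further subsequence converging uniformly to a Lipschitz function $u$, with $u=g$ on $\O$.

We pass to the limit as in \cite{BS}. Suppose $u-\varphi$ has a strict local minimum at $x_0\notin\O$. Along the subsequence there are vertices $x_n\to x_0$ minimizing $u_n^\eta-\varphi$ in a fixed neighborhood of $x_0$, and so $L_n^\eta\varphi(x_n)\leq0$. By Lemma \ref{lem:cons}, $u$ is a supersolution for $H+\frac\eta2|p|$. When $\eta=0$ the same argument applies to $-u_n$, so $u$ is a solution.

Let $\overline u$ be the supremum of all subsolutions for $H$ that equal $g$ on $\O$. Take $e_n=0$ and $\eta>0$. By Proposition \ref{prop:comp}(a), every limit point of $u_n^\eta$ is at least $\overline u$. Hence $u_n^\eta\geq\overline u-o(1)$ uniformly, and this remains true for some sequence $\eta_n\to0$. Now $u^*_n=u_n^{\eta_n}$ solves the unbiased equation \eqref{eq:graph} for the admissible weights with
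\[e_n(x,y)=\begin{cases}\eta_nh_n,&\text{if }u_n^*(y)>u_n^*(x),\\0,&\text{otherwise.}\end{cases}\]
Its limit points are therefore solutions, and so they are at most $\overline u$. Thus $u_n^*\to\overline u$, and $\overline u$ is the largest solution. Replacing $g$ by $-g$ gives $\underline u$, which lies below every supersolution equal to $g$ on $\O$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
The comparison principle is Proposition \ref{prop:comp}(b) with $\eta=0$. Existence and convergence follow from Theorem \ref{thm:limit}. The function $\tilde u$ is a subsolution for $H+\eta|p|$ with $\eta=\|H-\tilde H\|_0$. Proposition \ref{prop:comp}(b) and Lemma \ref{lem:cone} give $\tilde u-u\leq C\eta$. The opposite bound follows by changing signs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonunique}]
Choose $N$ so large that the exponents in Theorem \ref{thm:local} exceed $\beta$ and $\gamma$, respectively. Rescale a small ball centered at the origin to $B$, as in Remark \ref{rem:scale}, so that the H\"older norm is at most $\eps$. After adding a small constant to $u$, we have a subsolution $u$ and a supersolution $v$ in $B$, continuous on $\Bb$, with
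\[u(0)>v(0)\qquad\text{and}\qquad u<v\ \text{ on }\partial B.\]
Choose a smooth $g$ with $u<g<v$ on $\partial B$.

Let $\O$ be a finite $\rho$-net of $\partial B$, labeled by $g$. By Lemma \ref{lem:cone}, the Lipschitz constants of $\underline u$ and $\overline u$ are bounded independently of $\rho$. For small $\rho$ we thus have $u<\underline u\leq\overline u<v$ on $\partial B$. Then $\max\{u,\overline u\}$ is a subsolution that agrees with $\overline u$ near $\partial B$, and so $u\leq\overline u$. Similarly $\underline u\leq v$. Hence
\[\overline u(0)-\underline u(0)\geq u(0)-v(0)>0.\]
Alternating between the two sequences of weights in Theorem \ref{thm:limit} proves (ii).

Now let $\rho\to0$. Along a subsequence, $\underline u$ and $\overline u$ converge uniformly to Lipschitz functions that equal $g$ on $\partial B$. By stability of viscosity solutions, both limits solve the equation in $B$. They differ at the origin, which proves (i).
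\end{proof}

\section{Conclusions}\label{sec:conc}

With asymmetric weights, Lipschitz learning converges for all admissible errors exactly when its limiting equation has a unique solution. We showed that a small Lipschitz first order term guarantees this in every dimension, and that in high dimensions smallness in a H\"older norm does not. For linear drifts our examples reach every exponent below $1/2$.

We have not decided the case of linear drifts with exponents in $[1/2,1)$, that of large Lipschitz drifts on domains of fixed size, or that of H\"older drifts in low dimensions. Each of these seems to require a further idea.

\appendix

\section{The building blocks}

\subsection{Aronsson's solutions}\label{app:A}
In polar coordinates $(\rho,\theta)$, let $A=\rho^Nf(\theta)$, where
\[f=\cos\alpha\,(N-\cos^2\alpha)^{\frac{N-1}2},\qquad\theta=\int_0^\alpha\frac{\sin^2t}{N-\cos^2t}\,dt.\]
When $\alpha$ increases by $\pi$, $\theta$ increases by $\pi(1-\sqrt{1-1/N})=\pi/j$, so $f$ is $2\pi$-periodic. Differentiating gives $f'(\theta)=-N\sin\alpha\,(N-\cos^2\alpha)^{(N-1)/2}$. Thus $A$ is $C^1$, and
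\[|\nabla A|=N\big(\rho^2(N-\cos^2\alpha)\big)^{\frac{N-1}2}.\]
Off the rays $\alpha\in\pi\Z$, $A$ is smooth. Its gradient has polar components proportional to $(\cos\alpha,-\sin\alpha)$, and the derivative of $\rho^2(N-\cos^2\alpha)$ in this direction is zero. Hence $\D A=0$.

Near the ray $\theta=0$ we have $f(0)>0$ and $f(0)-f(\theta)\asymp|\theta|^{4/3}$. No $C^2$ function touches $A$ from below on this ray. A function touching from above has radial gradient, and its radial second derivative is at least $A_{\rho\rho}>0$. The other rays are treated in the same way, up to sign. So $A$ is a viscosity solution.

\subsection{Proof of Lemma \ref{lem:F}}\label{app:F}
By Assouad's theorem \cite{Assouad}, an interval with the metric $|t-t'|^{1/(m+3)}$ has a bi-Lipschitz embedding into a Euclidean space. For large $d$ this gives $\Gamma$ with $\Gamma(0)=0$ and values in $\R^{d-4}\times\{0\}\subset\R^{d-3}$. We identify $\R^{d-3}$ with $\{s=0\}$.

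We use the Whitney decomposition of $\R^{d-3}\setminus K$, its partition of unity $\{\varphi_i\}$, and the regularized distance $D(x')$; see \cite[Chapter VI]{Stein}. Thus $D\asymp\dist(x',K)$ and $|\partial^\alpha D|\leq C_\alpha D^{1-|\alpha|}$. Let $\Gamma(t_i)$ be a point of $K$ nearest to the $i$th cube. Put $F_0=\sum t_i\varphi_i$ off $K$, and $F_0(\Gamma(t))=t$. The values $t_i$ that contribute near a point differ by $O(D^{m+3})$. Hence
\[|F_0(x')-t|\leq C|x'-\Gamma(t)|^{m+3},\qquad|\partial^\alpha F_0|\leq C_\alpha D^{m+3-|\alpha|}\ \text{ for }|\alpha|\geq1.\]

Let $F_1=D^m$ and $\hat F=\sum_{i=0}^{3m}F_i(x')s^i$. For $2\leq i\leq3m$, the coefficient of $s^{i-2}$ in $\D\hat F$ is $i(i-1)F_1^2F_i$ plus a cubic expression in $F_1,\dots,F_{i-1}$ and the first and second derivatives of $F_0,\dots,F_{i-1}$. We define $F_i$ so that this coefficient vanishes. By induction, near $K$,
\[|\partial^\alpha F_i|\leq C_\alpha D^{m+1-i-|\alpha|}\quad\text{whenever }i+|\alpha|\geq1.\]
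The coefficient of $s^i$ in $\D\hat F$ is then $O(D^{3m-1-i})$, and it is zero for $i\leq3m-2$. So $|\D\hat F|\leq C|s|^{3m-1}$ when $|s|\leq D$.

Take a smooth $\chi$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Set $F=F_0+\chi(s/D)(\hat F-F_0)$, with $F=F_0$ when $x'\in K$. Then $F$ is $C^2$, $|\nabla F|\leq CD^m$, and $|\nabla^2F|\leq CD^{m-1}$. These bounds also give $|\D F|\leq C|s|^{3m-1}$ when $|s|\geq D$.

To construct $\Gamma_\tau$, interpolate $\Gamma$ linearly on a uniform grid of spacing comparable to $\tau^{m+3}$, and translate by $\tau$ in the last coordinate of $\R^{d-3}$. The resulting curve $x'(t)$ satisfies $|x'(t)-\Gamma(t)|\leq C\tau$, $D(x'(t))\asymp\tau$ and $|F_0(x'(t))-t|\leq C\tau^{m+3}$. Its Lipschitz constant is at most $C\tau^{-m-2}$. For $|s|\leq\tau^2$ we have $\partial_sF(x'(t),s)\asymp\tau^m$. So there is a unique $s(t)=O(\tau^3)$ in this range with $F(x'(t),s(t))=t$. Since $|\nabla F|\leq C\tau^m$, implicit differentiation gives $|ds/dt|\leq C\tau^{-m-2}$. The curve $\Gamma_\tau(t)=(x'(t),s(t))$ has the required properties.\qed

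\end{document}
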